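# How Many Cones Does an Exact Reformulation Need? Robust Sums of Maxima and Wasserstein Dispatch Costs on Ellipsoidal Cells

Claude

*Autonomous unpublished manuscript*

**Abstract**

A robust sum of $n$ maxima, the $j$-th over $S_j$ affine pieces, can be made conic by listing all $\prod_j S_j$ combinations of pieces. This paper asks whether fewer cones suffice when linear constraints and auxiliary variables are free. Let the coefficients of the pieces be the variables, and let the uncertainty set be compact, convex, semialgebraic and not a polytope. We prove that every exact lift with blocks of ranks $r_1,\dots,r_m\ge2$ satisfies $\sum_i 2^{r_i-2}\ge\prod_j S_j$. Here a semidefinite block of order $r$ has rank $r$, and a second-order cone of any dimension has rank two. For an ellipsoid of dimension at least two, the minimum number of second-order cones is therefore exactly $\prod_j S_j$. For a rank-one convex quadratic constraint under box uncertainty, the inequality characterizes all possible lists of block orders. Finally, the Wasserstein worst-case cost of $G\ge3$ generators on ellipsoidal cells needs at least $2^{G-2}$ second-order cones near a dispatch of merit-order type. This last bound assumes at least two wind farms, generic interior samples, and radii in an explicit nondegenerate range.

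## 1 Introduction

Under a system-wide balancing policy, each generator responds to wind uncertainty through one scalar, the aggregate forecast error. With piecewise linear generation costs, the total cost is a sum of maxima of affine functions of this scalar. Wang, Liu, Chen and Yu [1] combine such costs with Wasserstein balls [2] supported on ellipsoidal cells. Their reformulation theorem requires a single maximum, so they expand the cost over all combinations of generator segments.

Applied on the ellipsoids, this expansion gives a second-order cone program (SOCP) with exponentially many cones. In the cost term, the authors of [1] first replace each ellipsoid by an interval; see [3] for an earlier one-dimensional treatment. This removes the cones but, as we shall see, changes the function being represented.

The expansion looks wasteful. At any fixed decision, the cost is a univariate convex function with only linearly many pieces, and sorting finds them. We therefore ask how many cones an exact formulation needs if it may use any auxiliary variables and any finite number of linear constraints.

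Enumeration of combinations is a standard exact method in robust optimization [4, 5]. Gorissen and den Hertog [5] survey the alternatives, which include vertex enumeration for polytopes, cutting planes and conservative approximations. We know of no matching lower bound for enumeration.

General lower bounds for conic formulations rest on factorizations of slack operators [6, 7]. Strong bounds are known for blocks of fixed order [8] and for unrestricted semidefinite programs [9, 10, 11]. They concern polytopes and combinatorial problems, and they charge for linear inequalities. Fawzi [12], Averkov [13] and Saunderson [14] give obstructions to the existence of lifts with small blocks, whereas the ellipsoidal models considered here do have such lifts. The bound of Fawzi and Safey El Din [15] applies to curved sets, but grows only as the square root of the logarithm of an algebraic degree.

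Our contributions are the following.

- We prove an inequality on the block ranks of every lift of a sum-of-maxima constraint with a curved, convex, semialgebraic right-hand side (Theorem 1).
- We deduce that, with variable coefficients and ellipsoidal uncertainty of dimension at least two, enumeration uses exactly the minimum number of second-order cones (Proposition 1).
- We show that the inequality is also sufficient for a rank-one convex quadratic constraint under box uncertainty (Proposition 2).
- Under Assumptions 1–3 below, we show that the unprojected dispatch cost with $G$ generators and $N$ samples locally needs between $2^{G-2}$ and $N2^G$ second-order cones (Theorem 2).

The proof uses the factorization method of [6, 7] and measures a block by its chains of faces, as in [13, 14]. Scheiderer [16] studied the slack between a plane curve and its tangents in order to construct second-order cone lifts. The new step here is to divide the curvature of that slack among the blocks and to probe it at $n$ separated scales.

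Section 2 states the general bound, Section 3 examines its sharpness, and Section 4 treats the dispatch model. Section 5 concludes. The proofs are in the appendices.

## 2 Fundamental lower-bound theorem

### 2.1 Lifts and their weight

A *block* is either a second-order cone of any dimension at least two, which has *rank* two, or a positive semidefinite cone $\mathbb S^r_+$, which has rank $r$. The half-line has rank one and $\{0\}$ has rank zero. A *lift* of a set $Z$ is a representation

$$
Z=\{z:\ \exists y,\ (z,y)\in Q,\ B_i(z,y)\in\mathcal K_i,\ i=1,\dots,m\},
\tag{1}
$$

where $Q$ is a polyhedron, the maps $B_i$ are affine, and $\mathcal K_i$ is a block of rank $r_i$. The *weight* of the lift is

$$
\sum_{i:\,r_i\ge2}2^{\,r_i-2}.
$$

We write $\operatorname{wt}(Z)$ for the least weight of a lift of $Z$, with value $\infty$ if there is none. The weight of an SOCP is its number of second-order cones. Neither the dimension of $y$ nor the complexity of $Q$ is counted.

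### 2.2 Sums of maxima and test points

Fix positive integers $n,S_1,\dots,S_n$ and put $\mathcal M=\prod_{j=1}^n\{1,\dots,S_j\}$. The variable is a tuple $\ell=(\ell_0,(\ell_{js}))$ of affine functions of a scalar $t$, identified with their coefficients. For $\sigma\in\mathcal M$, write $\ell_\sigma=\ell_0+\sum_j\ell_{j\sigma_j}$. Given a convex function $h$ on an interval $I$, define

$$
Z(h)=\Big\{\ell:\ \ell_0(t)+\sum_{j=1}^n\max_{s\le S_j}\ell_{js}(t)\le h(t)\quad\forall t\in I\Big\}.
\tag{2}
$$

Only a small part of $Z(h)$ is needed for the lower bound. Where $h$ is differentiable, let $T_u(t)=h(u)+h'(u)(t-u)$ be its tangent at $u$. For a point $\tau$ near which $h$ is smooth and for small $\varepsilon>0$, set

$$
t_j^\pm=\tau\pm\varepsilon^j,\qquad t_{n+1}^\pm=\tau,\qquad
\Delta_j^\pm=T_{t_j^\pm}-T_{t_{j+1}^\pm}\qquad(j=1,\dots,n).
$$

For $\sigma\in\mathcal M$, the *test point* $\ell^{\tau,\sigma,\varepsilon}$ is given by

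$$
\ell_0=T_\tau,\qquad
\ell_{js}=\begin{cases}\Delta_j^-,&s<\sigma_j,\\ 0,&s=\sigma_j,\\ \Delta_j^+,&s>\sigma_j.\end{cases}
\tag{3}
$$

**Theorem 1 (Weight of a curved sum of maxima).** *Assume that:*

**C1.** *The function $h:I\to\mathbb R$ is convex and semialgebraic. On a nonempty open interval $J\subset I$, it is twice continuously differentiable with $h''>0$.*

**C2.** *The set $Z$ is contained in $Z(h)$. For every $\tau\in J$ and $\sigma\in\mathcal M$, it contains $\ell^{\tau,\sigma,\varepsilon}$ for all sufficiently small $\varepsilon>0$.*

*Then every lift of $Z$ satisfies*

$$
\sum_{i:\,r_i\ge2}2^{\,r_i-2}\ \ge\ \prod_{j=1}^nS_j.
\tag{4}
$$

*Under C1, condition C2 holds for $Z=Z(h)$.*

The idea is as follows. A lift divides the slack $h-\ell_\sigma$ into nonnegative shares, one for each block. At a test point, some share must have positive curvature at $\tau$. This is possible only if the faces of its block distinguish $\sigma$ from the competing combinations. A block of rank $r$ can do so for at most $2^{r-2}$ combinations. Appendix A gives the proof.

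## 3 Sharpness analysis

### 3.1 Optimality of enumeration

For $\Xi\subset\mathbb R^d$, let

$$
Z_\Xi=\Big\{(\boldsymbol a_{js},b_{js})_{j,s}:\ \sum_{j=1}^n\max_{s\le S_j}\{\boldsymbol a_{js}^\top\boldsymbol\omega+b_{js}\}\le0\quad\forall\boldsymbol\omega\in\Xi\Big\}.
$$

**Proposition 1 (Dichotomy and exact count).** *Let $\Xi$ be nonempty, compact, convex and semialgebraic.*

(i) *If $\Xi$ is a polytope, then $\operatorname{wt}(Z_\Xi)=0$. Otherwise $\operatorname{wt}(Z_\Xi)\ge\prod_jS_j$.*

(ii) *If $\Xi$ is an ellipsoid of dimension at least two, the minimum number of cones in a second-order cone lift of $Z_\Xi$ is exactly $\prod_jS_j$.*

Thus not a single cone can be saved, even when $\Xi$ is a disc.

### 3.2 All possible block orders

Consider the robust convex quadratic constraint

$$
Z_n=\Big\{(a,b)\in\mathbb R^{n+1}\times\mathbb R^{n+1}:\ \Big(a_0+\sum_{j=1}^na_j\xi_j\Big)^2\le b_0+\sum_{j=1}^nb_j\xi_j\quad\forall\xi\in[0,1]^n\Big\}.
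$$

**Proposition 2 (Characterization of block orders).** *For integers $r_1,\dots,r_m\ge2$, the set $Z_n$ has a lift (1) with blocks $\mathbb S_+^{r_1},\dots,\mathbb S_+^{r_m}$ if and only if $\sum_i2^{r_i-2}\ge2^n$.*

This is the covering form of Kraft's inequality for binary trees [17]. For $2\le r\le n+2$, the minimum number of blocks of order $r$ is exactly $2^{n+2-r}$. In particular, the coefficient $2^{r-2}$ in (4) cannot be lowered for any $r$. Both propositions are proved in Appendix B.

## 4 The multi-uncertainty-set dispatch cost

### 4.1 Model

We use the ambiguity structure of [1]. Each cell $\Xi_k\subset\mathbb R^d$, $k=1,\dots,K$, is an ellipsoid with nonempty interior. It contains $N_k\ge1$ samples $\hat{\boldsymbol\omega}_{k,i}$ with empirical law $\hat P_k$, and $N=\sum_kN_k$. With Euclidean transport cost and a reference probability vector $\hat{\boldsymbol w}$, let

$$
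\mathcal P_k=\{P\in\mathscr P(\Xi_k):W_1(P,\hat P_k)\le\delta_k\},\qquad
\mathcal W=\{\boldsymbol w\ge0:\mathbf 1^\top\boldsymbol w=1,\ \|\boldsymbol w-\hat{\boldsymbol w}\|_1\le\delta_w\}.
$$

The wind deficit is $t(\boldsymbol\omega)=-\mathbf 1^\top\boldsymbol\omega$. Let $\boldsymbol q_k$ be its maximizer on $\Xi_k$, and let $I$ be the smallest interval containing every $t(\Xi_k)$. For a continuous function $f$ on $I$, put

$$
V_k(f)=\sup_{P\in\mathcal P_k}\mathbb E_P[f(t(\boldsymbol\omega))],\qquad
V(f)=\max_{\boldsymbol w\in\mathcal W}\sum_kw_kV_k(f).
$$

Generator $j\in\{1,\dots,G\}$ has a convex piecewise linear cost $c_j:\mathbb R\to\mathbb R$, a set point $g_j$ and a participation factor $\beta_j$. The worst-case expected cost is

$$
\Psi(g,\beta)=V(C_{g,\beta}),\qquad C_{g,\beta}(t)=\sum_{j=1}^Gc_j(g_j+\beta_jt).
\tag{5}
$$

An *exact reformulation of $\Psi$ on $U$* consists of constraints as in (1) and an affine objective whose infimum over $y$ equals $\Psi(z)$ for every $z=(g,\beta)\in U$. The infimum need not be attained.

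### 4.2 Assumptions

**Assumption 1 (Generic interior samples).** *There are $d\ge2$ wind farms. Every sample $\hat{\boldsymbol\omega}_{k,i}$ lies in the interior of $\Xi_k$ and off the line $\boldsymbol q_k+\mathbb R\mathbf 1$.*

**Assumption 2 (Nondegenerate radii).** *We have $0\le\delta_w<2\min_k\hat w_k$ and, for every $k$,*

$$
0<\delta_k<\bar\delta_k:=\frac1{N_k}\sum_i\|\boldsymbol q_k-\hat{\boldsymbol\omega}_{k,i}\|_2 .
$$

**Assumption 3 (Operating point of merit-order type).** *We have $G\ge3$ and $\beta^\circ=(0,\dots,0,1)$. For $j<G$, the set point $g_j^\circ$ is a breakpoint of $c_j$. The cost $c_G$ is affine with positive slope on an open interval containing $g_G^\circ+I$.*

In Assumption 3, one marginal unit follows the error while the others rest at breakpoints. We retain the balance equations and work in

$$
\mathcal D=\{(g,\beta):\ \mathbf 1^\top g=\mathbf 1^\top g^\circ,\ \mathbf 1^\top\beta=1,\ \beta\ge0\}.
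$$

For an example, take one cell equal to the unit disc, one sample $(1/2,0)$, and radii $\delta_1=1$, $\delta_w=0$. With $c_j(p)=p+(p-10)_+$ and $g^\circ=(10,\dots,10,5)$, all three assumptions hold.

### 4.3 Number of cones

**Theorem 2 (Cone count for the dispatch cost).** *Under Assumptions 1–3, let $U$ be a neighborhood of $(g^\circ,\beta^\circ)$ in $\mathcal D$.*

(i) *Every exact reformulation of $\Psi$ on $U$ has weight at least $2^{G-2}$. In particular, an exact SOCP has at least $2^{G-2}$ cones.*

(ii) *If $U$ is small enough, there is an exact SOCP with $N2^G$ cones.*

The proof is in Appendix C. The data, the radii and the cost curves are all fixed in this theorem; only $(g,\beta)$ varies.

### 4.4 Scope of the bound

The range of Wasserstein radii in Assumption 2 has natural endpoints. If every $\delta_k=0$, then $\Psi$ is polyhedral. If every $\delta_k\ge\bar\delta_k$, then $\mathcal P_k$ contains the point mass at $\boldsymbol q_k$. For nondecreasing costs this gives $V_k(C_{g,\beta})=C_{g,\beta}(t(\boldsymbol q_k))$ on $\mathcal D$, and $\Psi$ is again polyhedral.

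The interval model [1, (58)] is a linear program and so has weight zero. Under Assumptions 1–3, its worst-case cost term therefore differs from $\Psi$ somewhere in every neighborhood of $(g^\circ,\beta^\circ)$, whichever radii are assigned to the intervals.

Theorem 2 concerns representations of the cost term and implies no computational hardness. At a fixed decision, one can discard the inactive combinations and evaluate $\Psi$ by an SOCP of polynomial size. The exponential count arises when one exact program must serve all nearby decisions.

## 5 Conclusion

For robust sums of maxima with variable coefficients over an ellipsoid of dimension at least two, enumeration minimizes the number of second-order cones. A semidefinite block of order $r$ contributes at most $2^{r-2}$ toward the required count, and a rank-one quadratic constraint under box uncertainty attains this rate. Under Assumptions 1–3, an exponential bound persists for the Wasserstein dispatch cost, although that cost depends on the error only through its sum. These results concern exact formulations. We leave open the total size needed for a prescribed positive accuracy.

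## A Proof of Theorem 1

For a cone $F$, let $F^*$ be its dual within the span of $F$. Up to linear isomorphism, faces and duals of blocks are blocks. Duality preserves rank, and a proper face has strictly smaller rank.

We use two standard facts about semialgebraic sets [18]. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic function of one variable is $C^3$ outside a finite set.

### A.1 Factorization and operations on lifts

The first lemma is the factorization argument of [7], in the form that we need.

**Lemma 1.** *Let $Z\ne\varnothing$ have the lift (1). There are blocks $F_1,\dots,F_{m'}$ and maps $\tilde B_i:Z\to F_i$ such that:*

(i) *the rank of $F_i$ is at most $r_i$ for $i\le m$, and at most one for $i>m$;*

(ii) *every affine function $\phi\ge0$ on $Z$ can be written on $Z$ as $\phi(z)=\sum_i\langle A_i,\tilde B_i(z)\rangle$, where $A_i\in F_i^*$ depends semialgebraically on $\phi$.*

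*Proof.* Regard the inequalities defining $Q$, together with $1\ge0$, as further constraints of rank one. Let $E$ be the feasible set in $(z,y)$, let $L$ be its affine hull, and let $F_i$ be the smallest face of the $i$-th block containing $B_i(E)$. Then $B_i(L)\subset\operatorname{span}F_i$ and

$$
E=\{(z,y)\in L:\ B_i(z,y)\in F_i\ \ \forall i\}.
$$

A relative interior point of $E$ is mapped into the relative interior of every $F_i$, so Slater's condition holds. By conic duality, $\phi\ge0$ on $Z$ if and only if there are $A_i\in F_i^*$ with

$$
\phi(z)=\sum_i\langle A_i,B_i(z,y)\rangle\qquad\forall(z,y)\in L.
\tag{6}
$$

The constraint $1\ge0$ absorbs the nonnegative constant term. Condition (6) is a finite linear system in $(\phi,A)$, so a semialgebraic selection exists. Choose a feasible $y(z)$ for each $z\in Z$ and put $\tilde B_i(z)=B_i(z,y(z))$. □

**Lemma 2.** *The quantity $\operatorname{wt}$ does not increase under intersection with a polyhedron, affine images, affine preimages, or closure. Nor does it increase under $z\mapsto(z,1)/\mu(z)$, if $\mu$ is affine and $0<\mu\le\bar\mu$ on the set for some constant $\bar\mu$.*

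*Proof.* The first three operations add only variables and linear constraints. For the last map, homogenize all constraints with a variable $\zeta\ge1/\bar\mu$, and require the homogenization of $\mu$ to equal one.

For closure, suppose that $Z\neq\varnothing$ has a lift, and let $Z^\vee$ be the cone of affine functions nonnegative on $Z$. Equation (6) is a lift of $Z^\vee$, so $\operatorname{wt}(Z^\vee)\le\operatorname{wt}(Z)$. The same argument gives $\operatorname{wt}(Z^{\vee\vee})\le\operatorname{wt}(Z^\vee)$. By separation, $\overline Z$ is the preimage of $Z^{\vee\vee}$ under the affine map sending $z$ to evaluation at $z$. □

### A.2 Properties of the test points

Group the competitors of $\sigma\in\mathcal M$ by the position and sign of their first difference from $\sigma$:

$$
Y_j^\pm(\sigma)=\{\pi\in\mathcal M:\ \pi_{j'}=\sigma_{j'}\text{ for }j'<j,\ \ \pm(\pi_j-\sigma_j)>0\}.
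$$

**Lemma 3.** *Assume C1, and fix $\tau\in J$ and $\sigma\in\mathcal M$. For small $\varepsilon>0$, the point $\ell=\ell^{\tau,\sigma,\varepsilon}$ belongs to $Z(h)$ and satisfies $\ell_\sigma=T_\tau$. As $\varepsilon\to0$, every $\ell_\pi$ tends to $T_\tau$, and*

$$
h(t_j^\pm)-\ell_\pi(t_j^\pm)=O(\varepsilon^{2j+1})\qquad\text{for }\pi\in Y_j^\pm(\sigma).
\tag{7}
$$

*Proof.* For $u,u'\in J$ and every $t$,

$$
T_{u'}(t)-T_u(t)=\int_u^{u'}h''(v)(t-v)\,dv.
\tag{8}
$$

Let $t\in I$ with $t\ge\tau$. By (8), $\Delta_j^-(t)\le0$ for all $j$. Hence

$$
\sum_j\max_s\ell_{js}(t)\le\sum_j(\Delta_j^+(t))_+
\le\int_\tau^{\tau+\varepsilon}h''(v)(t-v)_+\,dv
=T_{\min\{t,\tau+\varepsilon\}}(t)-T_\tau(t).
$$

By convexity, the right side is at most $h(t)-T_\tau(t)$. The case $t\le\tau$ is symmetric, so $\ell\in Z(h)$. The identity $\ell_\sigma=T_\tau$ and the convergence follow from (3).

Now let $\pi\in Y_j^\pm(\sigma)$. Then

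$$
\ell_\pi=T_{t_j^\pm}+(T_\tau-T_{t_{j+1}^\pm})+\sum_{j'>j}\ell_{j'\pi_{j'}}.
$$

The first term agrees with $h$ at $t_j^\pm$. Each remaining term is a difference of tangents at points within $\varepsilon^{j+1}$ of $\tau$. By (8), its value at $t_j^\pm$ is $O(\varepsilon^{j+1}\varepsilon^j)$. □

Lemma 3 proves the last sentence of Theorem 1.

### A.3 Proof of the inequality

**Step 1: Choice of the contact point.** Apply Lemma 1 to the affine functions $\ell\mapsto h(t)-\ell_\sigma(t)$, which are nonnegative on $Z$. This gives

$$
h(t)-\ell_\sigma(t)=\sum_i\langle A_i(\sigma,t),\tilde B_i(\ell)\rangle
\qquad(\ell\in Z,\ \sigma\in\mathcal M,\ t\in J).
\tag{9}
$$

Every summand is nonnegative, and each $A_i(\sigma,\cdot)$ is semialgebraic. Choose a compact interval $J_0\subset J$ with nonempty interior on which all these maps are $C^3$.

For each $i$, each $\sigma\in\mathcal M$, each $Y\subset\mathcal M$ and each integer $c\ge1$, consider the set of $t\in J_0$ such that

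$$
c\sum_{\pi\in Y}A_i(\pi,t)-A_i(\sigma,t)\in F_i^*.
\tag{10}
$$

These countably many sets are closed, so their boundaries are nowhere dense. By Baire's theorem, some interior point $\tau$ of $J_0$ lies on none of the boundaries. Fix this $\tau$.

Let $R_i(Y)$ be the smallest face of $F_i^*$ containing $A_i(\pi,\tau)$ for all $\pi\in Y$, with $R_i(\varnothing)=\{0\}$. It consists of the $A\in F_i^*$ for which $c\sum_{\pi\in Y}A_i(\pi,\tau)-A\in F_i^*$ for some integer $c\ge1$. By the choice of $\tau$,

$$
A_i(\sigma,\tau)\in R_i(Y)\ \Longrightarrow\ \text{(10) holds with one }c\text{ for all }t\text{ near }\tau.
\tag{11}
$$

Say that block $i$ *serves* $\sigma$ if

$$
R_i(\mathcal M)\ne F_i^*
\quad\text{and}\quad
A_i(\sigma,\tau)\notin R_i(Y_j^\pm(\sigma))\ \text{ for all }j\text{ and both signs}.
\tag{12}
$$

**Step 2: Division of the curvature.** Fix $\sigma$, write $\ell^\varepsilon=\ell^{\tau,\sigma,\varepsilon}$, and define

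$$
f_i^\varepsilon(t)=\langle A_i(\sigma,t),\tilde B_i(\ell^\varepsilon)\rangle,\qquad
\chi_i^\varepsilon=\tfrac12(f_i^\varepsilon)''(\tau).
$$

By (9), the nonnegative functions $f_i^\varepsilon$ sum to $h-T_\tau$. Each therefore vanishes at $\tau$ together with its first derivative. Moreover,

$$
\chi_i^\varepsilon\ge0,\qquad\sum_i\chi_i^\varepsilon=\tfrac12h''(\tau)>0.
\tag{13}
$$

The functions $f_i^\varepsilon$ are bounded on $J_0$ uniformly in $\varepsilon$. They lie in the finite-dimensional space spanned by the coordinates of $A_i(\sigma,\cdot)$. On that space the supremum norm and the $C^3$ norm are equivalent. Hence, with a constant independent of $\varepsilon$,

$$
f_i^\varepsilon(t)=\chi_i^\varepsilon(t-\tau)^2+O(|t-\tau|^3).
\tag{14}
$$

This argument requires no continuity or boundedness of $\tilde B_i$.

**Step 3: Every combination is served.** We show that $\chi_i^\varepsilon\to0$ whenever block $i$ does not serve $\sigma$.

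Suppose first that $R_i(\mathcal M)=F_i^*$. Then $\bar A=\sum_\pi A_i(\pi,\tau)$ is in the relative interior of $F_i^*$, so $\|B\|\le c\langle\bar A,B\rangle$ on $F_i$ for some $c$. By (9) and Lemma 3,

$$
\langle\bar A,\tilde B_i(\ell^\varepsilon)\rangle\le\sum_{\pi\in\mathcal M}\big(h(\tau)-\ell^\varepsilon_\pi(\tau)\big)\to0.
$$

Thus $\tilde B_i(\ell^\varepsilon)\to0$, and so $\chi_i^\varepsilon\to0$.

Otherwise $A_i(\sigma,\tau)\in R_i(Y)$ for some $Y=Y_j^\pm(\sigma)$. For small $\varepsilon$, relations (11), (9) and (7) give

$$
f_i^\varepsilon(t_j^\pm)
\le c\sum_{\pi\in Y}\langle A_i(\pi,t_j^\pm),\tilde B_i(\ell^\varepsilon)\rangle
\le c\sum_{\pi\in Y}\big(h(t_j^\pm)-\ell_\pi^\varepsilon(t_j^\pm)\big)
=O(\varepsilon^{2j+1}).
$$

By (14), the left side equals $\chi_i^\varepsilon\varepsilon^{2j}+O(\varepsilon^{3j})$. Since $j\ge1$, we obtain $\chi_i^\varepsilon=O(\varepsilon)$.

In view of (13), some block serves $\sigma$.

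**Step 4: A block of rank $r$ serves at most $2^{r-2}$ combinations.** Fix $i$ and let $r$ be the rank of $F_i$. For a prefix $\alpha$ of length between $0$ and $n$, let $\mathcal M_\alpha$ be its set of completions in $\mathcal M$. Let $\rho(\alpha)$ be the rank of $R_i(\mathcal M_\alpha)$, and let $\nu(\alpha)$ be the number of elements of $\mathcal M_\alpha$ served by block $i$. We prove by downward induction on the length that

$$
\nu(\alpha)\le2^{\rho(\alpha)-1}.
\tag{15}
$$

If $\alpha$ has length $n$ and is served, then $A_i(\alpha,\tau)\ne0$ by (12), so $\rho(\alpha)\ge1$. This settles the base case.

For a shorter prefix, let $s_1<\dots<s_q$ be the symbols $s$ with $\nu(\alpha s)>0$. We may assume $q\ge1$. For $1\le a\le b\le q$, put

$$
R_{[a,b]}=R_i(\mathcal M_{\alpha s_a}\cup\dots\cup\mathcal M_{\alpha s_b}).
$$

Let $j$ be the position following $\alpha$. If $b<q$, take a served $\sigma\in\mathcal M_{\alpha s_{b+1}}$. Since $R_{[a,b]}\subset R_i(Y_j^-(\sigma))$, condition (12) gives $R_{[a,b]}\subsetneq R_{[a,b+1]}$. Using $Y_j^+$ in the same way gives $R_{[a,b]}\subsetneq R_{[a-1,b]}$ when $a>1$.

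Each $R_{[a,a]}$ is therefore joined to $R_{[1,q]}\subset R_i(\mathcal M_\alpha)$ by $q-1$ strict inclusions of faces. It follows that $\rho(\alpha s_a)\le\rho(\alpha)-(q-1)$ for every $a$. By induction,

$$
\nu(\alpha)\le q\,2^{\rho(\alpha)-q}\le2^{\rho(\alpha)-1},
$$

which proves (15).

If block $i$ serves any combination, the first condition in (12) gives $\rho\le r-1$ at the empty prefix. So the block serves at most $2^{r-2}$ combinations. For $r\le1$ this bound is below one, and the block serves none. Summing over the blocks and using Step 3 proves (4). □

## B Proofs of Propositions 1 and 2

### B.1 Proof of Proposition 1

If $\Xi$ is a polytope, it suffices to impose the constraint at its vertices, so $Z_\Xi$ is a polyhedron.

Otherwise we use Klee's theorem [19]: a bounded convex set all of whose two-dimensional projections are polytopes is itself a polytope. It yields vectors $\boldsymbol p,\boldsymbol p'$ for which

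$$
D=\{(\boldsymbol p^\top\boldsymbol\omega,\boldsymbol p'^\top\boldsymbol\omega):\boldsymbol\omega\in\Xi\}
$$

is not a polytope. After changing the sign of $\boldsymbol p'$ if necessary, the lower boundary $h(t)=\min\{v:(t,v)\in D\}$ is not piecewise affine. It is convex and semialgebraic, so it satisfies C1.

Send a tuple $\ell$ to the affine pieces $\boldsymbol\omega\mapsto\ell_{js}(\boldsymbol p^\top\boldsymbol\omega)$, adding $\ell_0(\boldsymbol p^\top\boldsymbol\omega)-\boldsymbol p'^\top\boldsymbol\omega$ to every piece with $j=1$. The preimage of $Z_\Xi$ under this affine map is $Z(h)$. Lemma 2 and Theorem 1 now give (i).

For an ellipsoid, each $\sigma\in\mathcal M$ contributes one robust linear inequality, which is one second-order cone constraint. Together with (i), this proves (ii). □

### B.2 Proof of Proposition 2

By convexity, the inequality defining $Z_n$ need only be imposed on $\{0,1\}^n$.

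**Step 1: Necessity.** Take $h(t)=t^2$ on $\mathbb R$ and all $S_j=2$. Define $(a,b)$ linearly from $\ell$ by

$$
\ell_0(t)+\sum_j\ell_{j1}(t)=2a_0t-b_0,\qquad \ell_{j2}(t)-\ell_{j1}(t)=2a_jt-b_j.
$$

The inequality $2At-B\le t^2$ holds for all $t$ exactly when $A^2\le B$. Hence $Z(h)$ is the preimage of $Z_n$, and Lemma 2 and Theorem 1 apply.

**Step 2: Sufficiency.** Put $p_i=\min\{r_i-2,n\}$ and arrange these numbers in nonincreasing order. Then $\sum_i2^{p_i}\ge2^n$. List $\{0,1\}^n$ lexicographically and cut off consecutive runs of lengths $2^{p_1},2^{p_2},\dots$ until the list is exhausted. Each run starts at a multiple of its length, so it is a subcube of dimension $p_i$.

On such a subcube, with free coordinates $\xi'$, write $a_0+\sum_ja_j\xi_j=c^\top(1,\xi')$. The vector $c\in\mathbb R^{p_i+1}$ is linear in $a$. Introduce a symmetric matrix $W$ and impose, for all points $\xi$ of the subcube,

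$$
\begin{pmatrix}1&c^\top\\c&W\end{pmatrix}\succeq0,\qquad
(1,\xi')^\top W(1,\xi')\le b_0+\sum_jb_j\xi_j.
$$

These constraints imply the original ones because $W\succeq cc^\top$. Conversely, the original ones allow the choice $W=cc^\top$. The block has order $p_i+2\le r_i$ and can be padded with zeros. Unused blocks are set to zero. □

## C Proof of Theorem 2

For continuous $f$ and $\delta_k>0$, Wasserstein duality on the compact cell $\Xi_k$ [2, 20] states that $V_k(f)=\min_{\lambda\ge0}\theta_k(\lambda;f)$, where

$$
\theta_k(\lambda;f)=\lambda\delta_k+\frac1{N_k}\sum_is_{ki}(\lambda;f),\qquad
s_{ki}(\lambda;f)=\max_{\boldsymbol\omega\in\Xi_k}\{f(t(\boldsymbol\omega))-\lambda\|\boldsymbol\omega-\hat{\boldsymbol\omega}_{k,i}\|_2\}.
\tag{16}
$$

The minimum is attained because $\theta_k$ is continuous and tends to infinity with $\lambda$. We write $\mathrm{id}$ for the function $t\mapsto t$.

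### C.1 Surcharges that leave the worst-case cost unchanged

**Lemma 4.** *Under Assumptions 1 and 2, there are a convex semialgebraic function $h:I\to[0,\infty)$ and a point $e\in I$ with $e<\max I$ such that:*

(i) *for every continuous convex $\varphi\ge0$ on $I$, we have $V(\mathrm{id}+\varphi)\le V(\mathrm{id})$ if and only if $\varphi\le h$ on $I$;*

(ii) *$h(e)=0$, $h(t)>0$ for $t>e$, and $h(t)=O((t-e)^2)$ as $t\downarrow e$.*

*Proof.* **Step 1: Normals at maximizers.** Let $\lambda>0$, and suppose that $\boldsymbol p\ne\hat{\boldsymbol\omega}_{k,i}$ attains $s_{ki}(\lambda;\mathrm{id})$. Let $\boldsymbol v$ be the unit vector along $\boldsymbol p-\hat{\boldsymbol\omega}_{k,i}$. By optimality,

$$
-\mathbf 1-\lambda\boldsymbol v\ \text{ belongs to the normal cone of }\Xi_k\text{ at }\boldsymbol p.
\tag{17}
$$

We claim that if $\boldsymbol p$ is a boundary point, its normal is not parallel to $\mathbf 1$. Otherwise $\boldsymbol p$ maximizes or minimizes $t$ on $\Xi_k$. Since $t(\boldsymbol p)\ge t(\hat{\boldsymbol\omega}_{k,i})$ and the sample is interior, we get $\boldsymbol p=\boldsymbol q_k$. By (17), $\boldsymbol v$ is also parallel to $\mathbf 1$. This contradicts Assumption 1.

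**Step 2: Uniqueness of the multiplier.** At $\lambda=0$, the unique maximizer in $s_{ki}(\lambda;\mathrm{id})$ is $\boldsymbol q_k$. By Danskin's theorem, the right derivative of $\theta_k(\cdot;\mathrm{id})$ at zero is $\delta_k-\bar\delta_k<0$. For $\lambda\ge\sqrt d$, each sample is a maximizer, and the slope is $\delta_k>0$. All minimizers therefore lie in $(0,\sqrt d]$.

Suppose that the minimizers form an interval of positive length. The convex functions $s_{ki}(\cdot;\mathrm{id})$ have an affine sum there, so each of them is affine. Let $\boldsymbol p_i$ be a maximizer at the midpoint. The affine minorant defined by $\boldsymbol p_i$ touches $s_{ki}$ at the midpoint, so $\boldsymbol p_i$ is a maximizer throughout the interval.

As $\theta_k$ has slope zero there, $N_k^{-1}\sum_i\|\boldsymbol p_i-\hat{\boldsymbol\omega}_{k,i}\|_2=\delta_k>0$. Hence some $\boldsymbol p_i$ differs from its sample, and (17) holds at that point for two values of $\lambda$. The normal cone of an ellipsoid is $\{0\}$ or a ray. It must then be a ray parallel to both $\boldsymbol v$ and $\mathbf 1$, contrary to Step 1. So there is a unique minimizer $\lambda_k\in(0,\sqrt d]$.

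**Step 3: Construction of $h$.** On $\Xi_k$ define

$$
H_{ki}(\boldsymbol\omega)=s_{ki}(\lambda_k;\mathrm{id})+\lambda_k\|\boldsymbol\omega-\hat{\boldsymbol\omega}_{k,i}\|_2-t(\boldsymbol\omega).
$$

This function is nonnegative and has minimum zero.

Let $\varphi\ge0$. Every $\boldsymbol w\in\mathcal W$ satisfies $w_k\ge\hat w_k-\delta_w/2>0$, and each $V_k$ is monotone. Thus $V(\mathrm{id}+\varphi)\le V(\mathrm{id})$ holds exactly when $V_k(\mathrm{id}+\varphi)=V_k(\mathrm{id})$ for every $k$.

We have $s_{ki}(\cdot;\mathrm{id}+\varphi)\ge s_{ki}(\cdot;\mathrm{id})$, and $\lambda_k$ is unique. Equality of the two minima in (16) is therefore equivalent to $s_{ki}(\lambda_k;\mathrm{id}+\varphi)=s_{ki}(\lambda_k;\mathrm{id})$ for all $i$. Taken over all $k$, these conditions say that

$$
\varphi(t(\boldsymbol\omega))\le H_{ki}(\boldsymbol\omega)\qquad\forall k,\ i,\ \boldsymbol\omega\in\Xi_k.
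\tag{18}
$$

Let $D$ be the convex hull of all points $(t(\boldsymbol\omega),H_{ki}(\boldsymbol\omega))$ with $\boldsymbol\omega\in\Xi_k$. It is compact and semialgebraic. Put $h(t)=\min\{v:(t,v)\in D\}$ for $t\in I$. For convex $\varphi$, condition (18) means that the epigraph of $\varphi$ contains $D$, that is, $\varphi\le h$. This proves (i).

**Step 4: Behavior at the last zero.** Among all zeros of all the functions $H_{ki}$, choose one, $\boldsymbol p$, that maximizes $t$. Fix the corresponding $k,i$ and put $e=t(\boldsymbol p)$. Then $h(e)=0$. A point of $D$ at height zero is a convex combination of points arising from zeros, so $h(t)>0$ for $t>e$.

Since $\lambda_k\le\sqrt d$, the function $H_{ki}$ is nonincreasing in the direction $-\mathbf 1$, along which $t$ increases. By maximality, $\boldsymbol p$ lies on the boundary of $\Xi_k$. In particular, it differs from the sample.

By Step 1, the normal at $\boldsymbol p$ is not parallel to $\mathbf 1$. So there is a smooth boundary curve $\gamma$ with $\gamma(0)=\boldsymbol p$ and $(t\circ\gamma)'(0)>0$. This shows that $e<\max I$. Near zero, $H_{ki}\circ\gamma$ is smooth and nonnegative, and it vanishes at zero. Therefore

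$$
h(t(\gamma(u)))\le H_{ki}(\gamma(u))=O(u^2),
$$

which proves (ii). □

### C.2 The lower bound

**Step 1: Local form of the cost.** For $j<G$, let $m_j$ be the slope of $c_j$ to the left of $g_j^\circ$, and let $\kappa_j>0$ be the jump in slope. Let $m_G>0$ be the slope in Assumption 3, and put $\mu(\beta)=\sum_{j\le G}m_j\beta_j$.

Shrink $U$ to the intersection of $\mathcal D$ with a small closed box centered at $(g^\circ,\beta^\circ)$. Then $\mu>0$ on $U$. For all $t\in I$, each generator $j<G$ stays within the two segments adjacent to $g_j^\circ$, and generator $G$ stays within its segment. Thus, for an affine function $C_0$,

$$
C_{g,\beta}(t)=C_0(g)+\mu(\beta)\big(t+\varphi(t)\big),\qquad
\varphi=\sum_{j<G}(\psi_j)_+,\qquad
\psi_j(t)=\frac{\kappa_j(g_j-g_j^\circ+\beta_jt)}{\mu(\beta)}.
\tag{19}
$$

It follows that $\Psi=C_0+\mu V(\mathrm{id}+\varphi)$ on $U$.

**Step 2: A section of the epigraph.** Take an exact reformulation of weight $W$. The function $\Psi$ is continuous, because $V$ is $1$-Lipschitz in the supremum norm. Its epigraph over $U$ is the closure of the set of pairs $(z,v)$, $z\in U$, for which some feasible $y$ has objective at most $v$. By Lemma 2, this epigraph has weight at most $W$.

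The same bound holds for its affine preimage

$$
U'=\{(g,\beta)\in U:\ \Psi(g,\beta)\le C_0(g)+\mu(\beta)V(\mathrm{id})\}.
$$

By Lemma 4, $U'$ consists of the points of $U$ with $\varphi\le h$. Let $Z'$ be its image under $(g,\beta)\mapsto(\psi_1,\dots,\psi_{G-1})$. This map is linear in $(g,\beta,1)/\mu(\beta)$, so Lemma 2 gives $\operatorname{wt}(Z')\le W$.

There is an open neighborhood $\mathcal O$ of the zero tuple such that $Z'$ contains every $\psi\in\mathcal O$ with nonnegative slopes and $\sum_j(\psi_j)_+\le h$. Indeed, given $\psi_j(t)=a_jt+b_j$, set

$$
\mu=\frac{m_G}{1-\sum_{j<G}(m_j-m_G)a_j/\kappa_j},\qquad
\beta_j=\frac{\mu a_j}{\kappa_j},\qquad
g_j=g_j^\circ+\frac{\mu b_j}{\kappa_j}\qquad(j<G),
$$

and determine $g_G,\beta_G$ from the balance equations. Then $\mu(\beta)=\mu$, and $(g,\beta)\in U$ when the $a_j\ge0$ and the $b_j$ are small.

**Step 3: Condition C1.** Since $h$ is convex and semialgebraic, on some interval $J=(e,e+\eta)$ it is $C^2$ and $h''$ is either positive or identically zero. Lemma 4(ii) excludes the second case. For $\tau>e$ close to $e$, convexity gives

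$$
0<h'(\tau)\le\frac{h(2\tau-e)}{\tau-e}=O(\tau-e).
$$

Thus $T_\tau\to0$ as $\tau\downarrow e$. Decrease $\eta$ so that $(0,\dots,0,T_\tau)\in\mathcal O$ for all $\tau\in J$.

**Step 4: Condition C2.** Take $n=G-2$ and $S_1=\dots=S_n=2$. Let $Z$ be the preimage of $Z'$ under the linear map

$$
\psi_j=\ell_{j2}-\ell_{j1}\quad(j\le n),\qquad
\psi_{n+1}=\ell_0+\sum_{j\le n}\ell_{j1}.
$$

Then $\operatorname{wt}(Z)\le W$. With $\varphi_0=\sum_{j\le n}(\psi_j)_+$, we have

$$
\ell_0+\sum_{j\le n}\max\{\ell_{j1},\ell_{j2}\}=\psi_{n+1}+\varphi_0,\qquad
\varphi=\max\{\psi_{n+1}+\varphi_0,\ \varphi_0\}.
\tag{20}
$$

In particular, $Z\subset Z(h)$.

Now fix $\tau\in J$ and $\sigma\in\mathcal M$, and consider the test point as $\varepsilon\to0$. Its image $\psi$ tends to $(0,\dots,0,T_\tau)$. So eventually $\psi\in\mathcal O$ and $\psi_{n+1}$ has positive slope.

For $j\le n$, the function $\psi_j$ is $\Delta_j^+$ or $-\Delta_j^-$. In both cases it equals $T_{u'}-T_u$ with $\tau-\varepsilon\le u<u'$. By (8), it has positive slope and is nonpositive for $t\le\tau-\varepsilon$. Hence $\varphi_0=0\le h$ on that part of $I$.

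On the rest of the compact interval $I$, the function $\varphi_0$ tends uniformly to zero, while $h\ge h(\tau-\varepsilon)\to h(\tau)>0$. So $\varphi_0\le h$ on all of $I$ for small $\varepsilon$. Lemma 3 and (20) give $\psi_{n+1}+\varphi_0\le h$, and therefore $\varphi\le h$. By Step 2, the test point belongs to $Z$.

Theorem 1 now yields $W\ge2^{G-2}$, which proves (i).

### C.3 The upper bound

By (19), on a small neighborhood $C_{g,\beta}$ is a maximum of $2^{G-1}$ functions $At+B$, where $A$ and $B$ are affine in $(g,\beta)$. For each such function and each sample, the corresponding bound on $s_{ki}$ in (16) is equivalent to the existence of $\boldsymbol\gamma$ with

$$
\|\boldsymbol\gamma\|_2\le\lambda,\qquad
s_{ki}\ge B+\max_{\boldsymbol\omega\in\Xi_k}(\boldsymbol\gamma-A\mathbf 1)^\top\boldsymbol\omega-\boldsymbol\gamma^\top\hat{\boldsymbol\omega}_{k,i}.
$$

This is the minimax step in [2] and [1, (98)]. Since $\Xi_k$ is an ellipsoid, these are two second-order cone constraints.

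The outer maximum over $\mathcal W$ is a nondecreasing polyhedral function of the $V_k$, so it needs only linear constraints. (If it is dualized as in [1, (7)], the bounds $t_k\le2\nu$ required by [1, (80)] must be added.) The total is $2N\cdot2^{G-1}=N2^G$ cones, which proves (ii). □
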